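# A Short Proof that Exponential Flow Splitting Achieves Optimal Traffic Engineering, in the Limit or with a Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorem of Xu, Chiang and Rexford that optimal multi-commodity flow can be realized with link weights and exponential flow splitting (PEFT). We fit PEFT to an optimal routing by maximum likelihood. The best fit overloads no link, since otherwise raising the weight of that link would improve the fit. No duality theory, KKT conditions or convergence analysis is needed. For any nondecreasing cost whose optimum exists, we obtain an optimal routing that is a limit of PEFT routings and obeys the exponential law exactly, with finite weights, on the paths it uses. The limit is necessary in general, as a three-node example shows, and the proof yields finite optimal PEFT weights whenever any exist. Finally, finite weights always achieve the exact optimum with hop-by-hop forwarding if routers ignore links whose detour exceeds one network-wide cutoff.

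**Keywords:** Traffic engineering, link-state routing, PEFT, multi-commodity flow, maximum likelihood.

## I. INTRODUCTION

In link-state routing, an operator assigns one weight to each link, and every router derives from these weights how to divide the traffic for each destination among its neighbors. The aim of Traffic Engineering (TE) is to choose weights that minimize a cost of the link loads. With even splitting over shortest paths, this is NP-hard, and the best weights can be far worse than an optimal multi-commodity flow [2].

Xu, Chiang and Rexford [1] proposed PEFT, in which the share of a path decays exponentially with its length. Their main result [1, Theorem 1] is that this rule can realize optimal TE. Their proof sets up a Network Entropy Maximization (NEM) problem with infinitely many variables. It then appeals to strong duality, Danskin's theorem, the convergence of gradient descent, and the KKT conditions of a second Lagrangian.

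This paper replaces those steps with one observation. Among PEFT routings and their limits, take the one most likely to generate a given optimal routing. Raising the weight of a link changes the log-likelihood at a rate equal to the load of that link minus its optimal load. At a maximum this rate cannot be positive, so no link carries more than its optimal load. Table I compares the two arguments.

**TABLE I.** Ingredients of the two proofs.

| Step | Proof in [1] | This paper |
|---|---|---|
| Auxiliary problems | NEM, its dual, two subproblems | One maximization |
| Exponential form | KKT conditions | Built in |
| Existence | Convergence of gradient descent | Compactness |
| Optimal link loads | Strong duality, Danskin's theorem | Raising one weight |

The word "realize" needs care. With finite weights, PEFT puts some traffic on every path, and this can rule out optimality (Sec. II-C). If the theorem is read as promising finite weights with splitting over all paths, it is therefore false in general. We prove that reading in exactly the instances where it holds. In all instances, we prove that the optimum is a limit of PEFT routings and satisfies the splitting law exactly on the paths that carry traffic. We also show that one extra constant lets routers identify those paths.

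The likelihood argument comes from statistics. Our Lemma 2 adapts the proof of Della Pietra, Della Pietra and Lafferty [3, Lemma 4.5], who maximize likelihood over the closure of a Gibbs family on a finite set. Lemma 3 is a form of the standard description of such closures [4]. Jiang and Walrand [5] used a likelihood over nonnegative parameters to obtain one-sided rate guarantees in wireless scheduling. Exponential splitting over paths with cycles, and its estimation by maximum likelihood, are also familiar in transportation science [6], [7]. What we add is a way to run the argument of [3] on infinitely many paths. A floor on the weights makes all path sums converge uniformly, and the floor costs nothing because weights only ever need to be raised.

Two later protocols are related. SPEF [8] uses two weights per link, one to select shortest paths and one to split traffic exponentially among them, and its analysis again rests on NEM. HALO [9] reaches the optimum by updating splitting ratios iteratively, so it does not address what a fixed set of weights can realize.

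Sec. II fixes the model. Sec. III proves the theorem, and Sec. IV turns to hop-by-hop forwarding and the cutoff. Sec. V concludes, and the Appendix relates the proof to NEM.

## II. BACKGROUND ON OPTIMAL TE

### A. Definitions of Optimality

The network is a directed graph with $N$ nodes and link set $\mathbb E$, where each link $\ell=(u,v)$ is an ordered pair of nodes and has capacity $c_\ell$. A *demand* is a pair $k=(s,t)$ of distinct nodes with traffic $D_k>0$. Let $\mathcal P_k$ be the countable set of paths that start at $s$ and end on first reaching $t$. As in [1], paths may contain cycles. A path $P$ has $|P|$ hops and traverses link $\ell$ exactly $K_\ell(P)$ times.

A *routing* $x=(x_P)$ consists of a probability distribution on each $\mathcal P_k$ such that the link loads

$$f_\ell(x)=\sum_k D_k\sum_{P\in\mathcal P_k}x_PK_\ell(P) \tag{1}$$

are finite. It *uses* $P$ if $x_P>0$. It is *optimal* if it minimizes a given cost $\Phi(f(x))$ subject to $f(x)\le c$. Vector inequalities are componentwise.

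This is the multi-commodity problem of [1, (2)] written in path variables. Indeed, every routing induces link flows that satisfy flow conservation. Conversely, the link flow toward a destination is a sum of flows on source-to-destination paths and on cycles [10], and discarding the cycles raises no load.

Throughout, we assume only that $\Phi$ is nondecreasing in each load and that an optimal routing exists. Following [1], the load vector $\tilde c$ of an optimal routing is called a *necessary capacity*. It is *minimal*, as assumed in [1], if $f(x)\le\tilde c$ implies $f(x)=\tilde c$ for every routing $x$.

### B. Exponential Flow Splitting

Link weights $w$ give a path the length $w(P)=\sum_\ell K_\ell(P)w_\ell$. We write $d_u^t$ for the shortest distance from $u$ to $t$. The splitting law [1, (14)] for two paths of the same demand is

$$\frac{x_P}{x_Q}=\frac{e^{-w(P)}}{e^{-w(Q)}}. \tag{2}$$

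Imposing it on all paths gives the *PEFT routing*

$$x^w_P=\frac{e^{-w(P)}}{Z_k(w)},\qquad Z_k(w)=\sum_{Q\in\mathcal P_k}e^{-w(Q)}\qquad(P\in\mathcal P_k), \tag{3}$$

provided that the sums converge.

### C. Why a Limit Is Needed

Take links $(1,2)$, $(2,3)$ and $(1,3)$, each of capacity $10$, and a unit demand from the tail to the head of each. Let the cost be the total load. At these utilizations, this agrees with the piecewise-linear cost of [1, (1)].

If a fraction $p$ of demand $(1,3)$ goes through node $2$, the cost is $3+p$, so optimality means $p=0$. Links $(1,2)$ and $(2,3)$ must have finite weights, since each is the only path of its own demand. Then (3) gives $p>0$, whatever the weight of $(1,3)$.

Thus no PEFT routing is optimal here, even if infinite weights are allowed. The optimum is, however, the limit of PEFT routings whose weights are equal and tend to infinity.

## III. THEORETICAL FOUNDATION: MAXIMUM LIKELIHOOD

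Fix any desired lower bound $w_{\min}>0$ on the weights, and put $W=1+\max\{w_{\min},\log 2N\}$.

### A. A Compact Set of Routings

**Lemma 1:** *Let $\beta_P=(2N)^{N-|P|}$. Then $\sum_P|P|\beta_P<\infty$. If all weights are at least $\log 2N$, then each $Z_k(w)$ is finite, and every path $P$ of a demand $k=(s,t)$ satisfies*

$$x^w_P\le e^{-(w(P)-d_s^t)}\le\beta_P. \tag{4}$$

*Proof:* A demand has at most $N^m$ paths with $m$ hops, so both sums converge by comparison with $\sum_m m2^{-m}$. The first inequality holds because $Z_k(w)\ge e^{-d_s^t}$. Erasing the cycles of $P$ leaves a path with fewer than $N$ hops, so $w(P)-d_s^t\ge(|P|-N)\log 2N$. This is the second inequality. ■

Let $X$ be the closure of $\{x^w:w\ge W\}$ under coordinatewise convergence. It is a closed subset of a countable product of intervals $[0,1]$, so it is compact and metrizable. By (4), a sum $\sum_Px_Pg(P)$ with $|g(P)|\le|P|$ converges uniformly on $X$, and is therefore continuous there. In particular, every point of $X$ is a routing, and the loads are continuous on $X$.

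### B. The Best Fit Overloads No Link

**Lemma 2:** *For every routing $y$, some $x\in X$ satisfies $f(x)\le f(y)$ and uses every path that $y$ uses.*

*Proof:* Let $x$ maximize over $X$ the log-likelihood

$$L(x)=\sum_kD_k\sum_{P\in\mathcal P_k:\,y_P>0}y_P\log x_P\ \in[-\infty,0]. \tag{5}$$

A maximizer exists because $L$ is the infimum of its finite partial sums, hence upper semicontinuous. The maximum is finite, since for any $w\ge W$,

$$L(x^w)=-\sum_\ell w_\ell f_\ell(y)-\sum_kD_k\log Z_k(w)>-\infty. \tag{6}$$

So $x_P>0$ whenever $y_P>0$.

Now fix a link $\ell$. Raising its weight by $\delta>0$ acts on PEFT routings by the map

$$(T_\delta z)_P=\frac{z_Pe^{-\delta K_\ell(P)}}{\sum_{Q\in\mathcal P_k}z_Qe^{-\delta K_\ell(Q)}}\qquad(P\in\mathcal P_k).$$

This map is continuous on $X$ and sends $\{x^w:w\ge W\}$ into itself, so it sends $X$ into $X$. Therefore

$$0\ge L(T_\delta x)-L(x)=-\delta f_\ell(y)-\sum_kD_k\log\sum_{P\in\mathcal P_k}x_Pe^{-\delta K_\ell(P)}.$$

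Using $-\log a\ge1-a$ and dividing by $\delta$, we get

$$f_\ell(y)\ge\sum_kD_k\sum_{P\in\mathcal P_k}x_P\,\frac{1-e^{-\delta K_\ell(P)}}{\delta}.$$

As $\delta\downarrow0$, the right side increases to $f_\ell(x)$. ■

### C. Recover Finite Link Weights

When $y$ is optimal, Lemma 2 already gives an optimal routing that is a limit of PEFT routings. It remains to see that the splitting law survives the limit.

**Lemma 3:** *Suppose $w^n\ge W$ and $x^{w^n}\to x$. There are finite weight vectors $\hat w^n$ with $\hat w^n-w^n\to0$ such that, under each $\hat w^n$, (2) holds for any two paths of the same demand that $x$ uses.*

*Proof:* Let $U\subseteq\mathbb R^{\mathbb E}$ be spanned by the vectors $K(P)-K(Q)$ of all such pairs. For each pair,

$$\langle w^n,K(P)-K(Q)\rangle=\log\big(x^{w^n}_Q/x^{w^n}_P\big)\to\log(x_Q/x_P).$$

Finitely many of these vectors form a basis of $U$, so the orthogonal projection $b^n$ of $w^n$ onto $U$ converges to some $b$. Put $\hat w^n=w^n-b^n+b$. Then $\hat w^n(P)-\hat w^n(Q)=\langle b,K(P)-K(Q)\rangle=\log(x_Q/x_P)$, which is (2). ■

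Together, the lemmas give the theorem of [1].

**Theorem 1:** *Let the cost be nondecreasing, let $y$ be an optimal routing with loads $\tilde c$, and let $w_{\min}>0$. There is an optimal routing $x$ with $f(x)\le\tilde c$, and with $f(x)=\tilde c$ if $\tilde c$ is minimal, such that:*

*(a) $x$ is the limit, in every path fraction and every link load, of PEFT routings with finite weights at least $w_{\min}$.*

*(b) For one finite weight vector $w\ge w_{\min}$, the law (2) holds exactly for any two paths of the same demand that $x$ uses.*

*(c) If $y$ uses every path, then $x$ is the PEFT routing $x^w$.*

*Proof:* Take $x$ from Lemma 2. Since $f(x)\le\tilde c\le c$ and $\Phi$ is nondecreasing, $x$ is optimal. Part (a) holds because $x\in X$ and the loads are continuous on $X$. For (b), take $w=\hat w^n$ from Lemma 3, with $n$ so large that $w\ge W-1$. If $y$ uses every path, then so does $x$, and (b) gives $x=x^w$. ■

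Part (c) cannot be improved, since a PEFT routing with finite weights uses every path. Hence *finite PEFT weights attain the optimum if and only if some optimal routing uses every path.* If links may be switched off by infinite weights, the same criterion applies to the paths of the remaining subgraph.

## IV. REALIZATION BY LINK-STATE ROUTING

The proof of the main theorem is complete. In this section we recall why exponential splitting works hop by hop, and then show how routers can realize the limit routing $x$ itself.

### A. Review: Hop-by-Hop Forwarding

Let $w\ge\log2N$ and fix a destination $t$. Consider the links $(u,v)$ for which $u\ne t$ and $v$ can reach $t$. The *gap* of such a link [1] is

$$h^t_{u,v}=w_{u,v}+d_v^t-d_u^t\ge0.$$

Given a *cutoff* $\theta\in(0,\infty]$, call the link *retained* for $t$ if $h^t_{u,v}\le\theta$. *PEFT with cutoff $\theta$* splits each demand in proportion to $e^{-w(P)}$ over the paths whose links are all retained for its destination. The case $\theta=\infty$ is PEFT. The following computation is that of [1, Sec. IV-C]; see also [6].

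**Proposition 1:** *For $w\ge\log 2N$, PEFT with cutoff $\theta$ is realized by destination-based hop-by-hop forwarding, with splitting ratios determined by the topology, $w$ and $\theta$.*

*Proof:* Let $Z_u^t$ be the sum of $e^{-w(P)}$ over the retained paths from $u$ to $t$, with $Z_t^t=1$. It is finite as in Lemma 1, and positive because shortest paths are retained. Let router $u$ send the fraction $e^{-w_{u,v}}Z_v^t/Z_u^t$ of its traffic for $t$ over each retained link $(u,v)$. Grouping paths by their first link shows that these fractions sum to one. Along a retained path $P$ from $s$ to $t$, their product telescopes to $e^{-w(P)}/Z_s^t$. ■

### B. Exact Optimality with One Cutoff

**Theorem 2:** *Under the assumptions of Theorem 1, there are finite weights $w\ge\max\{w_{\min},\log 2N\}$ and a finite $\theta$ for which PEFT with cutoff $\theta$ is exactly the optimal routing $x$.*

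*Proof:* Take $w^n\ge W$ with $x^{w^n}\to x$. Pass to a subsequence along which each of the finitely many gaps converges in $[0,\infty]$. Choose $\theta$ larger than all the finite limits.

The gaps along a path $P$ of demand $k=(s,t)$ add up to $h(P)=w(P)-d_s^t$, and

$$x^w_P=\frac{e^{-h(P)}}{\sum_{Q\in\mathcal P_k}e^{-h(Q)}}.$$

By Lemma 1, for every $w\ge W$ the denominator lies between $1$ and the constant $\sum_Q\beta_Q$. Hence $x$ uses $P$ if and only if every gap on $P$ has a finite limit.

Now take $\hat w^n$ from Lemma 3. Since $\hat w^n-w^n\to0$ and shortest paths have fewer than $N$ hops, the gaps under $\hat w^n$ have the same limits. For large $n$, the vector $w=\hat w^n$ is therefore at least $W-1$, and its gaps that are at most $\theta$ are precisely those with a finite limit. The retained paths are then the paths that $x$ uses. By Lemma 3, $x$ splits each demand over them in proportion to $e^{-w(P)}$. ■

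In the example of Sec. II-C, it suffices to set every weight to $W$ and take $0<\theta<W$.

## V. CONCLUDING REMARKS

The optimality of exponential splitting follows from two facts. PEFT routings above a weight floor have a compact closure consisting of routings, and raising a weight never leaves that closure. Convexity of the cost plays no role.

Our results concern existence, and we make no claim about the time needed to compute the weights. The approximating routings in Theorem 1(a) may exceed a tight capacity by an amount that tends to zero. The routing $x$ itself respects all capacities, and Theorem 2 realizes it by adding a single parameter to the protocol of [1].

## APPENDIX: RELATION TO NETWORK ENTROPY MAXIMIZATION

When $f(y)=\tilde c$, the quantity $-L(x^w)$ in (6) equals the Lagrange dual function of NEM [1, (6)] at $\lambda=w$. This is the classical duality between likelihood and entropy [3], although our proof does not use it.

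The argument of [1] seeks a minimizer of this function among weight vectors, where there may be none. In the example of Sec. II-C,

$$-L(x^w)=\log\left(1+e^{\,w_{1,3}-w_{1,2}-w_{2,3}}\right),$$

whose infimum $0$ is not attained. So the optimal dual solution invoked in [1, Lemma 1] need not exist. Optimizing over the compact set $X$ of routings removes this difficulty.
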